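# The First-Order Oracle Complexity of Helbig's and Kutateladze's Approximate Solutions in Convex Pareto Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many evaluations of values and subgradients are needed to approximate the whole Pareto front of a convex problem with a fixed number $p\ge2$ of objectives. The objectives have bounded $\nu$-Hölder subgradients, $0\le\nu\le1$, on a closed convex subset of a Euclidean unit ball. The worst case is taken over all dimensions, and only oracle calls are counted. Every attainable reference point must be dominated, up to $\delta$, by an approximate solution in the sense of Kutateladze, or by an $\varepsilon$-solution in the sense of Helbig. For all small $\varepsilon$ and $\delta$ we give deterministic methods and matching lower bounds for randomized methods. For Lipschitz gradients and $\delta=\varepsilon$, Kutateladze's notion costs $\Theta(\varepsilon^{-p/2})$ calls. Helbig's notion costs $\Theta(\varepsilon^{-5/4})$ calls if $p=2$ and $\Theta(\varepsilon^{1-p})$ calls if $p\ge3$.

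**Mathematics Subject Classifications.** 90C29, 90C25, 90C60

**Key words:** Approximate solutions, First-order methods, Lower bounds, Oracle complexity, ε-Pareto optimality

## 1. Introduction

Approximate solutions are studied because they are what an algorithm can deliver. In convex scalar optimization their cost is known. In large dimension, accuracy $\varepsilon$ requires $\Theta(\varepsilon^{-2})$ subgradients of a Lipschitz function and $\Theta(\varepsilon^{-1/2})$ gradients of a function with Lipschitz gradient (Nemirovsky and Yudin, 1983; Nemirovskii and Nesterov, 1985).

With several objectives there is a whole front to compute, and there are competing notions of accuracy. The notion of Kutateladze (1979) and Loridan (1984) excludes a simultaneous improvement of all objectives by a given amount. It allows one objective to be improvable by a large amount at no cost to the others. The notion of Helbig (1992) excludes this too.

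Gutiérrez, Jiménez and Novo (2005) compared the two notions and obtained multiplier rules for Helbig's solutions of convex problems. In their Theorem 3.2 the admissible error is $\gamma\varepsilon$, where $\gamma$ is the multiplier of Helbig's functional. Thus the required precision changes along the front, and is highest where trade-offs are steep. This observation is our starting point.

Earlier complexity results are mainly of two kinds. Some count gradients but concern a single, approximately weakly efficient point (Fliege et al., 2019; Tanabe et al., 2023). The merit function commonly used there measures Kutateladze's error (Tanabe et al., 2020). Others concern the whole front but count scalar problems. Of these, order $\delta^{-(p-1)/2}$ suffice for accuracy $\delta$ (Rote, 1992; Ararat et al., 2024; see also Löhne et al., 2014, and Giesen et al., 2012). These results do not say whether gradient information can be shared among the scalar problems, nor what Helbig's guarantee costs.

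We answer both questions for convex objectives with bounded Hölder subgradients on a bounded convex set, with $p$ fixed and the dimension unrestricted. When both tolerances equal a small $\varepsilon$, the optimal number of oracle calls is $\Theta(\varepsilon^{-\alpha})$, with $\alpha$ as follows.

| Task | Lipschitz gradients | Lipschitz objectives |
|---|---|---|
| One reference point, Kutateladze | $1/2$ | $2$ |
| One reference point, Helbig | $1$ | $4$ |
| Whole front, Kutateladze | $p/2$ | $(p+3)/2$ |
| Whole front, Helbig | $5/4$ if $p=2$; $\ p-1$ if $p\ge3$ | $p+2$ |

The first row is classical, and the upper bounds in the next two rows combine known techniques. To our knowledge, the remaining bounds are new. The third row shows that warm starts and other ways of sharing information cannot improve the worst-case order. The last row needs a method that interpolates in some parts of the front and deliberately leaves gaps in others.

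Section 2 fixes the model and collects tools. Section 3 constructs the methods. Section 4 proves the lower bounds and states the complete result (Corollary 4.5). Section 5 contains the conclusions.

## 2. Notation and Preliminaries

Let $K$ be a nonempty closed convex subset of the Euclidean unit ball of $\mathbb R^n$ and let $p\ge2$. We consider
$$\operatorname{Min}\{f(x)\mid x\in K\},\qquad f=(f_1,\dots,f_p).\tag{1}$$
Vectors are ordered componentwise. We write $\mathbf 1=(1,\dots,1)$, $S(y)=\sum_i y_i$ and $c_+=\max\{c,0\}$. The unit simplex of $\mathbb R^p$ is $\Sigma$, and $\Sigma_0$ is the union of its $p$ facets.

DEFINITION 2.1 (Kutateladze, 1979; Helbig, 1992). Let $x\in K$, $\varepsilon,\delta\ge0$ and $h\in\operatorname{int}\mathbb R^p_+$.

(i) $x\in\operatorname{Min}_{\delta\mathbf 1}(f,K)$ if no $z\in K$ satisfies $f(x)-f(z)-\delta\mathbf 1\in\mathbb R^p_+\setminus\{0\}$.

(ii) $x\in\operatorname{Min}_{\varepsilon,h}(f,K)$ if $\langle h,f(x)-f(z)\rangle\le\varepsilon$ for every $z\in K$ with $f(z)\le f(x)$.

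DEFINITION 2.2. A reference point $b\in\mathbb R^p$ is *attainable* if $b\in f(K)+\mathbb R^p_+$. A point $x\in K$ with
$$f(x)\le b+\delta\mathbf 1\tag{2}$$
is a *Kutateladze answer* to $b$ if $x\in\operatorname{Min}_{\delta\mathbf 1}(f,K)$, and a *Helbig answer* to $b$ if $x\in\operatorname{Min}_{\varepsilon,h}(f,K)$.

For $\nu\in[0,1]$, the class $\mathcal F_\nu$ consists of the problems (1), in any dimension, whose objectives are convex and have subgradients $f_i'(x)$ with
$$\|f_i'(x)\|\le1,\qquad \|f_i'(x)-f_i'(z)\|\le2\|x-z\|^\nu\qquad(x,z\in K).$$
For $\nu=0$ the second condition follows from the first. We put
$$r=\frac{2}{1+3\nu},\qquad s=r+\frac{p-2}{2}.$$

A method knows $K,p,\nu,h$ and the tolerances. It learns about $f$ through oracle calls at adaptively chosen points $x\in K$. Each call returns $f(x)$ and all the $f_i'(x)$. Other computations are free. A method may be randomized, and must succeed with probability at least $1/2$ on every problem of $\mathcal F_\nu$.

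DEFINITION 2.3. $N_{\rm Hel}(\varepsilon,\delta)$ is the least number of calls with which a method can output a map $\mathbb R^p\to K$ that assigns a Helbig answer to every attainable point. $N^1_{\rm Hel}(\varepsilon,\delta)$ is the least number needed to answer one attainable point given in advance. The numbers $N_{\rm Kut}(\delta)$ and $N^1_{\rm Kut}(\delta)$ are defined likewise.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $p$ and $h$. For $t>0$ define
$$a_t=\min\{\delta,\varepsilon t\},\qquad 
\Gamma(t)=a_t^{-r}\,\min\Big\{\frac1{\sqrt{a_t}},\frac1\delta\Big\}^{p-2}\min\Big\{\sqrt{\frac t{a_t}},\frac t\delta\Big\},\qquad 
\Gamma^*=\max_{\delta\le t\le1}\Gamma(t).\tag{3}$$
The variable $t$ plays the role of the multiplier $\gamma$ mentioned in the Introduction.

Multiplying $\varepsilon$, $\delta$ or $t$ by a constant changes $\Gamma(t)$ by a bounded factor. Hence constant factors in the tolerances, or in the lower endpoint of $[\delta,1]$, do not affect the order of $\Gamma^*$. Since $\langle h,y\rangle\asymp S(y)$ on $\mathbb R^p_+$, we take $h=\mathbf 1$ in all proofs.

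We say that $x\in K$ *solves* a function $\Phi:\mathbb R^p\to\mathbb R$ *up to* $a$ if $\Phi(f(x))\le\min_K\Phi\circ f+a$. A set solves $\Phi$ up to $a$ if one of its points does.

LEMMA 2.4. *Let $t>0$ and let $\Phi-tS$ be continuous and nondecreasing. If $x$ solves $\Phi$ up to $\varepsilon t$, then $x\in\operatorname{Min}_{\varepsilon,\mathbf 1}(f,K)$.*

*Proof.* If $f(z)\le f(x)$, then $tS(f(x)-f(z))\le\Phi(f(x))-\Phi(f(z))\le\varepsilon t$. □

The next estimate goes back to Nemirovskii and Nesterov (1985). We include a proof along the lines of Tseng (2008) and Devolder et al. (2014).

LEMMA 2.5. *Let $0<a\le1\le L$. Let $\Phi$ be convex and nondecreasing, with $\Phi(y+c\mathbf 1)\le\Phi(y)+Lc$ for $c\ge0$. On $\mathcal F_\nu$, the function $\Phi$ can be solved up to $a$ with $O((L/a)^r)$ calls.*

*Proof.* Put $F=\Phi\circ f$ and $F_z(x)=\Phi(f(z)+f'(z)(x-z))$. For every $\rho>0$,
$$F_z(x)\le F(x)\le F_z(x)+2L\|x-z\|^{1+\nu}\le F_z(x)+\tfrac H2\|x-z\|^2+e,$$
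where $H=4L\rho^{\nu-1}$ and $e=2L\rho^{1+\nu}$. Start from $x_0=v_0\in K$. With $\alpha_k=2/(k+1)$, set
$$z_k=(1-\alpha_k)x_{k-1}+\alpha_kv_{k-1},\qquad v_k=\operatorname*{argmin}_{v\in K}\Big\{F_{z_k}(v)+\tfrac{H\alpha_k}2\|v-v_{k-1}\|^2\Big\},$$
and $x_k=(1-\alpha_k)x_{k-1}+\alpha_kv_k$. Let $x^*$ minimize $F$, and put $d_k=F(x_k)-F(x^*)$. Convexity of $F_{z_k}$ and strong convexity of the subproblem give
$$d_k\le(1-\alpha_k)d_{k-1}+\tfrac{H\alpha_k^2}2\big(\|x^*-v_{k-1}\|^2-\|x^*-v_k\|^2\big)+e.$$
Dividing by $\alpha_k^2$ and summing yields $d_N\le8H/N^2+Ne$. For $\rho=N^{-3/2}$ this bound equals $34LN^{-1/r}$. □

The last tool adapts the nets of Dudley (1974) and Bronshteyn and Ivanov (1975) to inexact minimization.

LEMMA 2.6. *Let $\Xi\subset\mathbb R^k$ be compact and convex, and let $\lambda(\xi)=\lambda_0+A^{\top}\xi$ belong to $\mathbb R^p_+$ for $\xi\in\Xi$. Define the convex nondecreasing functions*
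$$E_z(y)=\max_{\xi\in\Xi}\big\{\langle\lambda(\xi),y\rangle-\tfrac12\|\xi-z\|^2\big\}.$$
*Divide a box $Q\supset\Xi-Af(K)$ into congruent boxes of diameter at most $\sqrt a$, and let $Z$ be the set of their centers. Let $\psi$ be continuous. If a set solves $E_z+\psi$ up to $a/2$ for all $z\in Z$, then it solves $\langle\lambda(\xi),\cdot\rangle+\psi$ up to $a$ for all $\xi\in\Xi$.*

*Proof.* Let $y^*$ minimize $\langle\lambda(\xi),\cdot\rangle+\psi$ on $f(K)$. Choose $z\in Z$ within distance $\sqrt a$ of $z^*=\xi-Ay^*$. For every $y$,
$$E_z(y)\ge\langle\lambda(\xi),y\rangle-\tfrac12\|\xi-z\|^2 .$$
The concave quadratic defining $E_z(y^*)$ has gradient $z-z^*$ at $\xi$. Hence
$$E_z(y^*)\le\langle\lambda(\xi),y^*\rangle-\tfrac12\|\xi-z\|^2+a/2 .$$
So a point that solves $E_z+\psi$ up to $a/2$ has the required property. □

## 3. Optimal Methods for Approximate Pareto Solutions in Convex Multiobjective Programs

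THEOREM 3.1. *On $\mathcal F_\nu$, for $0<\varepsilon,\delta\le1$, deterministic methods achieve*
$$N^1_{\rm Kut}\lesssim\delta^{-r},\qquad N^1_{\rm Hel}\lesssim(\varepsilon\delta)^{-r},\qquad N_{\rm Kut}\lesssim\delta^{-r-(p-1)/2},\qquad N_{\rm Hel}\lesssim\Gamma^*.$$

After one call and a translation of the objective space, we may assume $f(K)\subset[-2,2]^p$.

We parametrize a $k$-dimensional face of $\Sigma$ by $k$ of its coordinates. Lemma 2.6 then applies with $Q=[-5,5]^k$ and $|Z|\lesssim a^{-k/2}$, where $Q$ is a point if $k=0$. In particular, for $0<\eta\le1$, Lemmas 2.5 and 2.6 produce with $O(\eta^{-r-(p-1)/2})$ calls a finite set $\mathcal X\subset K$ such that

**(P1)** $\mathcal X$ solves $\langle\lambda,\cdot\rangle$ up to $\eta$ for all $\lambda\in\Sigma$.

We evaluate $f$ on $\mathcal X$ and put $P=\operatorname{conv}f(\mathcal X)$. For $y\in P$, a corresponding convex combination $x(y)$ of points of $\mathcal X$ satisfies $f(x(y))\le y$. By the minimax theorem, (P1) gives, for every $b$,
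$$\min_{y\in P}\max_i(y_i-b_i)=\max_{\lambda\in\Sigma}\min_{y\in P}\langle\lambda,y-b\rangle\le\min_{x\in K}\max_i(f_i(x)-b_i)+\eta.\tag{4}$$
Thus, for every attainable $b$, some $y\in P$ satisfies $y\le b+\eta\mathbf 1$.

For Helbig answers we take
$$\eta=\max\{\delta^2,\min\{\delta,\varepsilon\}\},\qquad 
t_0=\begin{cases}\delta/(8p)&\text{if }\varepsilon\ge\delta,\\ \delta^2/\varepsilon&\text{if }\varepsilon<\delta.\end{cases}$$
The *scales* are the numbers $t=2^jt_0<\eta/\varepsilon$, $j=0,1,\dots$. There are $O(\log(2/\varepsilon))$ of them, and possibly none. A scale is *low* if $t\le\delta/\sqrt\varepsilon$, and *high* otherwise. Every scale satisfies $\delta/(8p)\le t<1$ and $\delta^2/(8p)\le\varepsilon t<\delta$. Therefore
$$(\varepsilon t)^{-s}\min\{\varepsilon^{-1/2},t/\delta\}\asymp\Gamma(t)\lesssim\Gamma^*.\tag{5}$$

The proof of the theorem needs two lemmas. The first resolves the front completely at high scales, but at low scales only along a discrete family of level sets of $S$.

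LEMMA 3.2. *With $O(\Gamma^*)$ calls one can find a finite set $\mathcal X$ that satisfies (P1) and the following two properties for all $\lambda\in\Sigma_0$.*

**(P2)** *If $t$ is high and $\tau\in[t,2t]$, then $\mathcal X$ solves $\langle\lambda,\cdot\rangle+\tau S$ up to $\varepsilon t$.*

**(P3)** *If $t$ is low and $\beta\in(\delta/t)\mathbb Z$, then $\mathcal X$ solves $\langle\lambda,\cdot\rangle+\psi_{t,\beta}$ up to $\varepsilon t$, where $\psi_{t,\beta}=tS+t(S-\beta)_+$.*

*Proof.* Property (P1) costs $O(\eta^{-r-(p-1)/2})$ calls, and $\eta^{-r-(p-1)/2}\le\Gamma(1)$. For the other properties we treat each facet of $\Sigma$ separately and write $a=\varepsilon t$. All functions to be solved satisfy Lemma 2.5 with $L=1+2p$.

*High scales.* Add to the parameters of the facet a coordinate $\xi'\in[0,\sqrt t]$, and put $\tau=t+\sqrt t\,\xi'$. Lemma 2.6 applies with
$$Q=[-5,5]^{p-2}\times[-3p\sqrt t,3p\sqrt t].$$
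The cost is $O(a^{-r}a^{-(p-2)/2}\sqrt{t/a})=O((\varepsilon t)^{-s}\varepsilon^{-1/2})$. These costs decrease geometrically with $t$, so their sum is $O(\Gamma^*)$ by (5).

*Low scales.* Use Lemma 2.6 for the facet alone, with $Q=[-5,5]^{p-2}$. For each $z\in Z$, solve $E_z+tS$ and $E_z+2tS$ up to $a/2$. Let $S_z^+$ and $S_z^-$, respectively, be the values of $S\circ f$ at the two points found.

Note that $\psi_{t,\beta}=\max\{tS,\,2tS-t\beta\}$. Hence the first point solves $E_z+\psi_{t,\beta}$ up to $a/2$ whenever $\beta\ge S_z^+$, and the second does so whenever $\beta\le S_z^-$. Solve $E_z+\psi_{t,\beta}$ up to $a/2$ for each remaining $\beta\in(\delta/t)\mathbb Z$. This yields (P3), using at most
$$3+(t/\delta)(S_z^+-S_z^-)_+\tag{6}$$
scalar problems for each $z$.

To sum (6) over the scales, define for $z\in Q$ and $\tau>0$
$$W_z(\tau)=\min_{x\in K}\{E_z(f(x))+\tau S(f(x))\},\qquad D_z(t)=\frac{W_z(2t)-W_z(t)}t.$$
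Since $W_z$ is concave and $2p$-Lipschitz in $\tau$, the function $D_z$ is nonincreasing and $|D_z|\le2p$. Testing with the two points found gives
$$W_z(t/2)\le W_z(t)+\tfrac a2-\tfrac t2S_z^+,\qquad W_z(4t)\le W_z(2t)+\tfrac a2+2tS_z^-.$$
Consequently
$$(S_z^+-S_z^-)_+\le D_z(t/2)-D_z(2t)+\tfrac54\varepsilon.\tag{7}$$

The function $z\mapsto W_z(\tau)$ is concave, because each $z\mapsto E_z(y)$ is concave. The function $z\mapsto W_z(\tau)+\|z\|^2/2$ is convex, because $E_z(f(x))+\|z\|^2/2$ is jointly convex in $(x,z)$. By Jensen's inequality, the value of $W_z(\tau)$ at the center of a small box therefore exceeds its mean on that box by an amount in $[0,a/8]$.

Let $D(t)$ be the mean of $D_z(t)$ on $Q$. By (7), the mean of $(S_z^+-S_z^-)_+$ over $Z$ is at most
$$\omega_t=D(t/2)-D(2t)+2\varepsilon.$$
The differences telescope and there are $O(\log(2/\varepsilon))$ scales, so $\sum_t\omega_t\lesssim1$. By (5), (6) and $t_0\gtrsim\delta$, the total cost is at most a constant times
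$$\sum_{t\ \rm low}(\varepsilon t)^{-s}\Big(3+\frac t\delta\,\omega_t\Big)\lesssim\Gamma^*.\qquad\square$$

We now fix the set $\mathcal X$ of Lemma 3.2 and its polytope $P$. Let $\mathcal C$ be the set of $c\in\delta\mathbb Z^p$ such that
$$y^0+2\delta\mathbf 1\le c\le y^0+3\delta\mathbf 1\tag{8}$$
for some Pareto minimal point $y^0$ of $P$. For $c\in\mathcal C$ put
$$\Delta(c)=S(c)-\min\{S(y)\mid y\in P,\ y\le c\}.$$
Then $2p\delta\le\Delta(c)\le7p$. Call $c$ *steep* if $\Delta(c)\ge\delta/t_0$.

LEMMA 3.3. *With $O(\Gamma^*)$ further calls one can find a Helbig answer to every steep point.*

*Proof.* There are no steep points if $\varepsilon\ge\delta$, so let $\varepsilon<\delta$. Go through the steep points in any order, skipping those already answered by a point found earlier. To process $c$, put $\Delta=\Delta(c)$ and $t=\delta/(2\Delta)$. Solve
$$y\mapsto\max_i(y_i-c_i)_++tS(y)$$
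up to $\varepsilon t$. By Lemma 2.4, the point found lies in $\operatorname{Min}_{\varepsilon,\mathbf 1}(f,K)$. We claim that its value $y$ satisfies
$$y\le c+\delta\mathbf 1,\qquad S(y)\le S(c)-\Delta/2.\tag{9}$$

The function $m(\rho)=\min\{S(f(x))\mid x\in K,\ f(x)\le c+\rho\mathbf 1\}$ is finite and convex for $\rho\ge-2\delta$. From (8), (4) and the definition of $\Delta$,
$$m(-2\delta)\le S(c)-2p\delta,\qquad m(-\delta)\ge S(c)-\Delta-p\delta,\qquad m(0)\le S(c)-\Delta.$$
The first two inequalities and convexity give $m(\rho)\ge m(0)-\rho/(2t)$ for $\rho\ge0$. For $\rho=\max_i(y_i-c_i)_+$ we obtain
$$tm(0)+\rho/2\le\rho+tS(y)\le tm(0)+\varepsilon t.$$
Thus $\rho\le2\varepsilon t\le\delta$ and $S(y)\le m(0)+\varepsilon$. Since $\varepsilon\le\Delta/2$, this proves (9).

By (9), $y_k\le c_k-\Delta/(2p)$ for some $k$. Assign to $c$ the lattice points obtained by lowering $c_k$ by $j\delta$, for integers $0\le j\le\Delta/(2p\delta)$. These points, and all points above them on the same coordinate line, are now answered. Hence sets assigned with the same index $k$ are disjoint.

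Every assigned point $c'$ lies in $[-3,5]^p$. By (4) and (8), it satisfies
$$c'+2\delta\mathbf 1\in P+\mathbb R^p_+,\qquad c'-4\delta\mathbf 1\notin P+\mathbb R^p_+.$$
A line parallel to $\mathbf 1$ contains at most six such lattice points. There are therefore $O(\delta^{1-p})$ of them, and
$$\sum_{c\ \rm processed}\Delta(c)/\delta\lesssim\delta^{1-p}.\tag{10}$$

Finally, $\delta/(14p)\le t\le1$ and $\varepsilon t\le\delta^2$, so $\Gamma(t)=(\varepsilon t)^{-r}\delta^{1-p}t$. The cost of processing $c$ is of order
$$(\varepsilon t)^{-r}=2\,\Gamma(t)\,\delta^{p-1}\Delta(c)/\delta.$$
Now sum and apply (10). □

*Proof of Theorem 3.1.* If $b$ is attainable, a point that solves $y\mapsto\max_i(y_i-b_i)$ up to $\delta/2$ is a Kutateladze answer to $b$. Lemma 2.5 gives the first bound. Inequality (4), with $\eta=\delta/2$, gives the third.

For the second bound put $t=\delta/(4p+1)$. Solve the augmented Tchebycheff function $\max_i(y_i-b_i)+tS(y)$ (Steuer and Choo, 1983) up to $\varepsilon t$. Lemma 2.4 applies, and $\max_i(f_i(x)-b_i)\le4pt+\varepsilon t\le\delta$.

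For the last bound, run the methods of Lemmas 3.2 and 3.3. We show how to answer any attainable $b$, without further calls, with tolerances $(p+1)\varepsilon$ and $5\delta$. Rescaling the tolerances then finishes the proof.

Choose a Pareto minimal $y^0\in P$ with $y^0\le b+\delta\mathbf 1$, and a lattice point $c$ satisfying (8). If $c$ is steep, use its answer.

Otherwise $2p\delta\le\Delta(c)<\delta/t_0$. Then $t_0<1$, which implies $\eta\le\varepsilon$. Consider the linear programs
$$q(\rho)=\min\{S(y)\mid y\in P,\ y\le y^0+\rho\mathbf 1\},\qquad\rho\ge0.$$
Their value $q$ is convex and nonincreasing. Let $\rho\in I=[2\delta,4\delta]$, let $y$ be a solution, and let $-M\in\partial q(\rho)$. Then $f(x(y))\le b+5\delta\mathbf 1$, and
$$0\le M\le\frac{q(0)-q(2\delta)}{2\delta}\le\frac{\Delta(c)}{2\delta}<\frac1{t_0}.$$

By linear programming duality, there is an optimal multiplier vector $M\lambda$ with $\lambda\in\Sigma$. Since $S(y)\le S(y^0)$ and $\rho>0$, some constraint is inactive. By complementary slackness we may take $\lambda\in\Sigma_0$, and
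$$y\ \text{ minimizes }\ S+M\langle\lambda,\cdot\rangle\ \text{ on }P.\tag{11}$$
We select the pair $(\rho,M)$ according to three cases, and answer with $x(y)$.

(a) *Some pair has $M\le\varepsilon/\eta$.* By (P1) and (11), $x(y)$ solves $S+M\langle\lambda,\cdot\rangle$ up to $(p+M)\eta\le(p+1)\varepsilon$. Lemma 2.4 applies.

If (a) fails, the numbers $\tau=1/M$ arising from $\rho\in I$ form a subinterval of $(t_0,\eta/\varepsilon)$. This subinterval is covered by the intervals $[t,2t]$ of the scales.

(b) *Some $\tau$ lies in $[t,2t]$ with $t$ high, or in $\{t,2t\}$ with $t$ low.* Use (P2), or (P3) with $|\beta|\ge2p$. Together with (11), this shows that $x(y)$ solves $\langle\lambda,\cdot\rangle+\tau S$ up to $\varepsilon t$. Lemma 2.4 applies.

(c) *All $\tau$ lie in $(t,2t)$ for a single low scale $t$.* Then $q$ decreases by at least $\delta/t$ on $I$. Choose $\rho\in I$ with $\beta=q(\rho)\in(\delta/t)\mathbb Z$. We have
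$$\psi_{t,\beta}\ge t\beta+\tau(S-\beta),$$
with equality at $y$. By (11), $y$ therefore minimizes $\langle\lambda,\cdot\rangle+\psi_{t,\beta}$ on $P$. By (P3), $x(y)$ solves this function up to $\varepsilon t$, and Lemma 2.4 applies once more. □

REMARK 3.4. Theorem 3.1 allows functional constraints. Let $K=\{x\in K_0\mid g_j(x)\le0,\ j=1,\dots,m\}$, where $K_0$ is a known closed convex subset of the unit ball. Suppose that the $f_i$ and $g_j$ satisfy the conditions of $\mathcal F_\nu$ on $K_0$ and are accessed there by the oracle. Suppose also that we know $\bar x\in K_0$ with $g_j(\bar x)\le-c<0$ for all $j$.

Put $G(x)=\max_jg_j(x)_+$ and apply Lemma 2.5 to $\Phi\circ f+(2L/c)G$ on $K_0$. If $x$ is the result, then $(cx+G(x)\bar x)/(c+G(x))$ is feasible and lies within $2G(x)/c$ of $x$. It therefore solves $\Phi$ up to $a$. The rest of the proof is unchanged. The constants now depend on $c$, but not on $m$.

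## 4. Lower Complexity Bounds

THEOREM 4.1. *There is $\varepsilon_0>0$, depending only on $p$ and $h$, such that on $\mathcal F_\nu$, for $0<\varepsilon,\delta\le\varepsilon_0$,*
$$N^1_{\rm Kut}\gtrsim\delta^{-r},\qquad N^1_{\rm Hel}\gtrsim(\varepsilon\delta)^{-r},\qquad N_{\rm Kut}\gtrsim\delta^{-r-(p-1)/2},\qquad N_{\rm Hel}\gtrsim\Gamma^*.$$
*These bounds hold already when $K$ is a unit ball of dimension polynomial in $1/(\varepsilon\delta)$, the objectives $f_1,\dots,f_{p-1}$ are linear, and $f_p$ is continuously differentiable.*

We divide the front into cells and hide a small improvement in each cell behind its own chain of unknown directions. Such chains are due to Nemirovsky and Yudin (1983). Smoothing them follows Guzmán and Nemirovski (2015), and choosing the directions at random follows Woodworth and Srebro (2016). Our task is to couple the chains in one convex function so that each call advances only boundedly many of them.

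Put $d=p-1$ and fix $t\in[24p^2\delta,1]$. Let $\kappa=(1,\dots,1,t)\in\mathbb R^d$, and let $\langle u,v\rangle_\kappa=\sum_i\kappa_iu_iv_i$, with norm $|\cdot|_\kappa$. Set
$$a=2p\,a_t,\qquad T=\lfloor a^{-r}\rfloor,\qquad\sigma=\frac aT,\qquad\theta=12a\sqrt T,\qquad \ell_i=\max\Big\{\sqrt{\frac{24a}{\kappa_i}},\frac{24p\delta}{\kappa_i}\Big\}.$$
For small tolerances, $a\le1$ and $\ell_i\le1/d$. Let
$$V=V_1\times\dots\times V_d,\qquad V_i=\ell_i\mathbb Z\cap[0,1/(4d)].$$
The three lemmas below also hold when all $V_i=\{0\}$.

The *chain* $v\in V$ consists of the *links* $(v,m)$, $1\le m\le3T$. To each link with $m<3T$ we allot its own copy of $\mathbb R^D$ and a coordinate unit vector $e_{vm}$ in that copy. We put $e_{v,3T}=0$. The variable is $x=(u,w)$, where $u\in\mathbb R^d$ and $w$ lies in the orthogonal sum of the copies. The set $K$ is the unit ball.

For a probability vector $\pi$ on the links, write $\bar v=\sum\pi_{vm}v$ and
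$$H_x(\pi)=\tfrac14|\bar v-u|_\kappa^2+\sum_{v,m}\pi_{vm}\Big(\tfrac14|v-u|_\kappa^2+m\sigma-\theta\langle e_{vm},w\rangle\Big)+\tfrac\sigma4\|\pi\|^2.$$
Define
$$f_i(x)=u_i\quad(i\le d),\qquad f_p(x)=\tfrac12|u|_\kappa^2-\min_\pi H_x(\pi)-\sum_i\kappa_iu_i.\tag{12}$$

LEMMA 4.2. *The function $f_p$ is convex and continuously differentiable, and $f/C_0\in\mathcal F_\nu$ for a constant $C_0$ depending only on $p$.*

*Proof.* Put $c_{vm}=\langle v,u\rangle_\kappa+\theta\langle e_{vm},w\rangle$. Then
$$\tfrac12|u|_\kappa^2-H_x(\pi)=\langle c,\pi\rangle-\tfrac14|\bar v|_\kappa^2-\tfrac\sigma4\|\pi\|^2-\sum\pi_{vm}\big(\tfrac14|v|_\kappa^2+m\sigma\big).$$
This is affine in $x$ and strongly concave in $\pi$. So $f_p$ is convex and continuously differentiable. At the optimal $\pi$,
$$\frac{\partial f_p}{\partial u_i}=\kappa_i(\bar v_i-1),\qquad\nabla_wf_p=\theta\sum\pi_{vm}e_{vm}.\tag{13}$$
Since $r\le2$, we have $\theta\le12$, and $\|\nabla f_p\|\le\sqrt d+12$.

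Let $\pi,\pi'$ be optimal for two coefficient vectors $c,c'$. Adding their optimality conditions gives
$$\tfrac12|\bar v-\bar v'|_\kappa^2+\tfrac\sigma2\|\pi-\pi'\|^2\le\langle c-c',\pi-\pi'\rangle.\tag{14}$$
Take two points at distance $R$. Let $\alpha\le1$ and $\omega\le2\theta$ be the norms of the differences of their $u$-gradients and $w$-gradients. By (13) and (14),
$$\alpha^2+\sigma\omega^2/\theta^2\le2(\alpha+\omega)R.$$
If $\alpha\ge\omega$, then $\alpha\le\min\{1,4R\}\le4R^\nu$. Otherwise
$$\omega\le\min\{24a\sqrt T,\ 576aT^2R\}\le576\,aT^{1/r}R^\nu\le576R^\nu.\qquad\square$$

For $v\in V$ define
$$A_v(u)=\tfrac12|u|_\kappa^2-\tfrac12|u-v|_\kappa^2-\sum_i\kappa_iu_i,\qquad b_v=(v,\ A_v(v)-3a).$$
The function $A_v$ is affine, with slopes $-\kappa_i(1-v_i)\in[-\kappa_i,-\kappa_i/2]$. The point $b_v$ does not depend on the vectors $e_{vm}$.

LEMMA 4.3. *The point $b_v$ is attainable. If $x=(u,w)\in K$ and $\theta|\langle e_{vT},w\rangle|\le\sigma/8$, then $x$ is not a Helbig answer to $b_v$. If in addition $a>p\delta$, then $x$ violates (2) for $b=b_v$.*

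*Proof.* Let $w_v=-(4\sqrt T)^{-1}\sum_me_{vm}$, so that $\|w_v\|\le1/2$. We first show that
$$f_p(u',w_v)\le A_v(u')-3a\qquad\text{if }|u_i'-v_i|\le\ell_i/8\text{ for all }i.\tag{15}$$
Linearizing the first term of $H$ at $\bar v=v$ gives
$$H_{(u',w_v)}(\pi)\ge\tfrac12|v-u'|_\kappa^2+\sum_{v',m}\pi_{v'm}\Big(\tfrac14|v'-v|_\kappa^2+\langle v-u',v'-v\rangle_\kappa+m\sigma-\theta\langle e_{v'm},w_v\rangle\Big).$$
For $v'=v$, the bracket equals $m\sigma+3a$ if $m<3T$, and $3a$ if $m=3T$. For $v'\ne v$, it is at least $|v'-v|_\kappa^2/8\ge3a$. This proves (15). The points in (15) belong to $K$, and $u'=v$ shows that $b_v$ is attainable.

For the given $x$, the point mass at $(v,T)$ shows that
$$f_p(x)\ge A_v(u)-a-3\sigma/8\ge A_v(u)-2a.\tag{16}$$
Suppose that $f(x)\le b_v+\delta\mathbf 1$. Then $u_i\le v_i+\delta$ and $A_v(u)-A_v(v)\le\delta-a$. Hence
$$\sum_i\kappa_i(1-v_i)(v_i+\delta-u_i)\le p\delta-a,$$
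and all the summands are nonnegative. This is impossible if $a>p\delta$.

If $a\le p\delta$, then $a=2p\varepsilon t$ and $|u_i-v_i|\le2p\delta/\kappa_i$. Obtain $u'$ from $u$ by lowering the last coordinate by $a/t$. Then $|u_i'-v_i|\le3p\delta/\kappa_i\le\ell_i/8$. By (15) and (16),
$$f_p(u',w_v)\le A_v(u)+a-3a\le f_p(x).$$
So $f(u',w_v)\le f(x)$, and $f_d$ has improved by $a/t>\varepsilon$. □

Suppose now that the vectors of an initial segment of each chain have been disclosed. Call the other links with $m<3T$ *hidden*. Call $x=(u,w)$ *blind* if $\theta|\langle e_{vm},w\rangle|\le\sigma/8$ for every hidden link.

LEMMA 4.4. *There is a set $V(x)$ of at most $4^d$ chains, determined by $x$ and the disclosed vectors, with the following property. If $x$ is blind, every hidden link in the support of the minimizer of $H_x$ is the first hidden link of a chain in $V(x)$. This remains true if some hidden vectors are replaced by zero.*

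*Proof.* Let $\pi$ be the minimizer and put $\hat u=2u-\bar v$. Up to a term common to all links, the partial derivative of $H_x$ with respect to $\pi_{vm}$ is
$$\tfrac14|v-\hat u|_\kappa^2+m\sigma-\theta\langle e_{vm},w\rangle+\tfrac\sigma2\pi_{vm}.$$
Every link in the support of $\pi$ minimizes this expression.

Let $(v,m)$ be a hidden link in the support. Comparison with an earlier hidden link of the same chain would give $\sigma\le\sigma/4+\sigma/2$. So $(v,m)$ is the first hidden link of its chain. Comparison with the links $(v',3T)$ gives
$$|v-\hat u|_\kappa^2\le|v'-\hat u|_\kappa^2+12a\qquad(v'\in V).\tag{17}$$
Let $\Pi_i$ be the projection onto the interval $\operatorname{conv}V_i$. If $|v_i-\Pi_i\hat u_i|\ge\ell_i$, moving $v_i$ one grid step toward $\hat u_i$ lowers the left side of (17) by at least $\kappa_i\ell_i^2\ge24a$, a contradiction. Therefore $|v_i-\Pi_i\hat u_i|<\ell_i$ for all $i$.

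Let $\hat u^0$ be the value of $\hat u$ when all hidden vectors are replaced by zero. This replacement changes each $c_{vm}$ by at most $\sigma/8$. By (14), $|\hat u-\hat u^0|_\kappa^2\le\sigma/2$, so $|\hat u_i-\hat u_i^0|\le\ell_i$. We may thus take
$$V(x)=\{v\in V: |v_i-\Pi_i\hat u_i^0|<2\ell_i\text{ for all }i\}.$$
The argument used only the bound in the definition of blindness, so it also applies when some hidden vectors are zero. □

*Proof of Theorem 4.1.* By Lemma 4.2, and after rescaling the tolerances by $C_0$, it suffices to consider the problems (12). Choose the vectors $e_{vm}$, $m<3T$, independently and uniformly among the coordinate vectors of their copies of $\mathbb R^D$. Consider a method that makes $N<4^{-d}T|V|$ calls, and fix its internal random choices.

Run the method against the following simulated oracle. At a query $x$, the oracle first discloses the next hidden link, if there is one, of each chain in $V(x)$. It then returns the values and gradients of (12) with all vectors that are still hidden replaced by zero.

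If $x$ was blind when it was submitted, this reply is the true one. Indeed, by Lemma 4.4, the true and simulated minimizers both vanish on the links still hidden. They minimize the same strictly convex function on that face of the simplex, so they coincide. By (12) and (13), the values and gradients coincide too.

The simulated run discloses fewer than $T|V|$ links. Hence $(v,T)$ is still hidden at the end for some $v$, which we select from the history of the run. Consider the $N$ queries and the answer assigned to $b_v$. When each of these points is determined, the hidden vectors are still independent and uniform, conditionally on the history. The conditional expectation of $\sum_{\rm hidden}\langle e_{v'm},w\rangle^2$ is therefore at most $1/D$. By Markov's inequality, the point fails to be blind with probability at most
$$\frac{64\theta^2}{\sigma^2D}\le\frac{10^4T^3}{D}.$$

Take $D=10^5T^3(N+1)$. With probability at least $9/10$, all $N+1$ points are blind. In that event the true run equals the simulated run, and the answer to $b_v$ is wrong by Lemma 4.3. Averaging over the internal random choices, we find one problem on which the method fails with probability at least $9/10$. Its dimension is polynomial in $1/(\varepsilon\delta)$.

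Every successful method therefore needs at least
$$4^{-d}T|V|\gtrsim a^{-r}\prod_i\ell_i^{-1}\asymp\Gamma(t)$$
calls. Maximizing over $t\in[24p^2\delta,1]$ gives the bound for $N_{\rm Hel}$.

For $N_{\rm Kut}$, take $\varepsilon=\delta$ and $t=1$. Then $a=2p\delta$, so the last assertion of Lemma 4.3 applies, and $\Gamma(1)=\delta^{-r-(p-1)/2}$.

For one reference point, take $V=\{0\}$ and give $b_0$ to the method in advance. The same argument gives the bound $4^{-d}T$. The choice $t=24p^2\delta$ yields $N^1_{\rm Hel}\gtrsim(\varepsilon\delta)^{-r}$. The choice $t=1$, $\varepsilon=\delta$ yields $N^1_{\rm Kut}\gtrsim\delta^{-r}$. □

COROLLARY 4.5. *Fix $p\ge2$, $h\in\operatorname{int}\mathbb R^p_+$ and $\nu\in[0,1]$. On $\mathcal F_\nu$, for $0<\varepsilon,\delta\le\varepsilon_0$,*
$$N^1_{\rm Kut}\asymp\delta^{-r},\qquad N^1_{\rm Hel}\asymp(\varepsilon\delta)^{-r},\qquad N_{\rm Kut}\asymp\delta^{-s-1/2},\qquad N_{\rm Hel}\asymp\Gamma^*,$$
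*for deterministic and randomized methods alike. In particular,*
$$N_{\rm Hel}\asymp\begin{cases}\delta^{-s}\big(\delta^{-1/2}+\varepsilon^{-s}+\varepsilon^{-(s+1)/2}\big)&\text{if }\delta\le\varepsilon,\\[2pt] \varepsilon^{-r}\,\delta^{-(p-2)-\max\{1,r\}}&\text{if }\varepsilon\le\delta^2.\end{cases}$$

*Proof.* Combine Theorems 3.1 and 4.1. If $\delta\le\varepsilon$, then $\Gamma$ is a power function between consecutive points of $\delta,\ \delta/\sqrt\varepsilon,\ \delta/\varepsilon,\ 1$, and it increases on the last interval. Its values at $1$, $\delta$ and $\delta/\sqrt\varepsilon$ are the three displayed terms. If $\varepsilon\le\delta^2$, then $\Gamma(t)=\varepsilon^{-r}\delta^{1-p}t^{1-r}$ on $[\delta,1]$. □

REMARK 4.6. (i) Letting $\delta\to0$ shows that, for fixed small $\varepsilon$, no bounded number of calls finds on all of $\mathcal F_\nu$ a Helbig solution that dominates a given attainable point exactly.

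(ii) For the whole front, Helbig's guarantee costs only a constant factor when $\delta\le\varepsilon^{\max\{2s,s+1\}}$.

(iii) The first $d$ objectives in (12) are linear. So order $\delta^{-r-d/2}$ calls are also necessary to solve a scalar convex program for all right-hand sides of $d$ linear inequality constraints, with error $\delta$ in value and in feasibility.

EXAMPLE 4.7. Let $p=2$, $\nu=1$ and $\delta=\varepsilon$. The costliest single reference points occur where the front has slope of order $\varepsilon$, and need order $\varepsilon^{-1}$ calls. For the whole front, however, the maximum in (3) occurs at slope $t=\sqrt\varepsilon$. There the construction has order $\varepsilon^{-1/2}$ cells. Each must be resolved to accuracy of order $\varepsilon^{3/2}$, which takes order $\varepsilon^{-3/4}$ calls. This accounts for the exponent $5/4$.

## 5. Conclusions

We have determined the first-order oracle complexity of convex Pareto problems in the classes $\mathcal F_\nu$, for one reference point and for the whole front. For Kutateladze's notion, the cost of the front is the number of scalar problems times the cost of one of them. For Helbig's notion it is given by (3), and it is governed by the multiplier of Helbig's functional.

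The results count oracle calls only, keep $p$ fixed, and take the worst case over the dimension. Sharp bounds in fixed dimension, and the dependence of the constants on $p$, are not addressed here.
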